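\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\title{\textbf{A Short Proof of the Gradient Discrepancy Bound\\ for Clouded SVM Representatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In distributed support vector machine (SVM) learning, a clouded Score-Matching Representative (SMR) replaces a group of observations by one Gaussian cloud that has the same average gradient at a chosen parameter. Casey, Wang, and Li proved that at nearby parameters the gradient error is at most a constant times the largest group diameter $\Delta$. Their proof estimates the scale of the representative, then its location, and then carries both errors through the gradient formula.

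We give a proof that needs neither estimate. A cloud can be recovered explicitly from its gradient, so its gradient at a new parameter is a smooth function of its gradient at the old one. The error is the average of this function minus its value at the average, and the mean value inequality gives the theorem. The proof uses fewer hypotheses than the original. One more term of Taylor's formula improves the bound to the sharp order, which is $\Delta^2$ times the distance from the construction parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

When training data are held by several nodes and cannot be pooled, a global model must be fitted from whatever summaries the nodes can send. In Representative Learning, these summaries are weighted pseudo-observations, each standing in for a local group of data. A Score-Matching Representative (SMR) is chosen to reproduce the gradient of its group at the current parameter \citep{li2022}. To save communication, it is then frozen and reused for several optimization steps. The method therefore depends on how accurate the gradient remains after the parameter has moved.

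\citet{casey2026} answer this question for Support Vector Machines (SVMs) in which both the observations and the representatives are Gaussian clouds. Their main result, Theorem~1, bounds the gradient discrepancy by $\kappa\Delta$, where $\Delta$ is the largest diameter of a group. Much of their proof is spent showing that the representative is close to the observations. This takes work because its scale and location depend nonlinearly on the data.

We avoid that work by a change of coordinates. If each cloud is labeled by its gradient at the construction parameter, then the representative is, by definition, the arithmetic mean of the observations. It lies in their convex hull, so its closeness to them is automatic. The change of coordinates is well behaved on this hull because the conditions that make it so are linear inequalities in the gradient.

This paper makes two contributions.
\begin{enumerate}[label=(\roman*)]
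    \item We prove the gradient discrepancy theorem in full, from one algebraic identity and the mean value inequality (Section~\ref{sec:theory}). No result of \citet{casey2026} is assumed.
    \item We show that the same argument gives a sharp second-order bound, which removes the error floor from the convergence guarantee when $\Delta$ is small (Section~\ref{sec:refine}).
\end{enumerate}

\section{Background and Literature Review}\label{sec:bg}

\subsection{Point and Clouded Representatives}

\citet{li2022} introduced SMR for generalized linear models. They solve the matching equation by first taking its inner product with the parameter. \citet{liwang2026} introduced clouded representatives for quantile regression. They compare residuals, then compare Hessians, and integrate to obtain a score error proportional to the distance from the construction parameter. Their loss and their representative differ from those considered here, but the use of this distance in Section~\ref{sec:refine} follows their analysis.

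The expected hinge loss of a Gaussian observation was studied by \citet{ginodi2011} and \citet{tzelepis2018}. \citet{casey2026} construct a clouded SMR for this loss, with location $\tilde\bx$ and covariance $\delta_\Sigma\bS$, and give the only earlier proof of the discrepancy bound that we know. It has three stages. First, their Lemma~1 derives an identity for $\sqrt{\delta_\Sigma}$ and compares several averages of the margins to obtain $|\sqrt{\delta_\Sigma}-1|=O(\Delta)$. Second, a further identity, combined with that lemma, shows that $\tilde\bx$ is within $O(\Delta)$ of the group mean. Third, these errors are propagated through the standard deviation, the margin, the standardized margin, and each term of the gradient.

The proof below keeps the algebra behind their scale identity, rederived for a single cloud. The estimates of the first stage and the whole second stage disappear, and the third stage becomes an application of the chain rule.

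\subsection{Gradient Inversion and Quasi-Arithmetic Means}

Two ideas come from other areas. In the privacy literature it is well known that the input to an affine layer equals the weight gradient divided by the bias gradient \citep{phong2018,geiping2020}. Lemma~\ref{lem:recover} is a version of this fact for Gaussian clouds.

A quantity of the form $f^{-1}\bigl(n^{-1}\sum_i f(z_i)\bigr)$ is called a quasi-arithmetic mean; see \citet{nielsen2023} and \citet{leonetti2023} for vector versions. Comparing the means generated by $f$ and $g$ through the composition $g\circ f^{-1}$ is classical \citep[Chapter~III]{hardy1934}. Our observation is that clouded SMR is such a mean, generated by the gradient map, and that this comparison proves the theorem.

\section{Gradient Discrepancy for Distributed SVM}\label{sec:main}

We first recall the setting of \citet{casey2026}, and then prove their theorem. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

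\subsection{Lifted SVM and Clouded Representatives}

Fix a label $c\in\{-1,1\}$ and a symmetric $p\times p$ matrix $\bS\succeq0$. For $\bx\in\mathbb R^p$ and $\tau>0$, the \emph{cloud} $(\bx,\tau)$ is the distribution $N(\bx,\tau^2\bS)$. For a parameter $\bt=(\bw,b)$ with $\bw^\top\bS\bw>0$, put
\begin{align}\label{eq:sva}
    s=\sqrt{\bw^\top\bS\bw},\qquad
    \bv=\frac{\bS\bw}{s},\qquad
    a=\frac{1-c(\bw^\top\bx+b)}{\tau s}.
\end{align}
With $Z\sim N(0,1)$, let
\[
    h(a)=\mathbb E\max\{0,a+Z\}=a\Phi(a)+\phi(a).
\]
This function is positive and increasing, and $h'=\Phi$. The lifted hinge loss of the cloud is
\[
    \ell(\bx,\tau;\bt)
    =\mathbb E_{\mathbf X\sim N(\bx,\tau^2\bS)}\max\{0,1-c(\bw^\top\mathbf X+b)\}
    =\tau s\,h(a),
\]
and its gradient with respect to $(\bw,b)$ is
\begin{align}\label{eq:G}
    G_{\bt}(\bx,\tau)=\bigl(-c\Phi(a)\bx+\tau\phi(a)\bv,\ -c\Phi(a)\bigr).
\end{align}

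A group of observations $\bx_1,\ldots,\bx_n$ with label $c$ is lifted to the clouds $(\bx_i,1)$. A \emph{clouded SMR} constructed at $\bt_0$ is a cloud $(\tilde\bx,\tilde\tau)$ such that
\begin{align}\label{eq:match}
    G_{\bt_0}(\tilde\bx,\tilde\tau)=\frac1n\sum_{i=1}^nG_{\bt_0}(\bx_i,1).
\end{align}
The two blocks of \eqref{eq:match} are the weight- and bias-matching equations of \citet{casey2026}, with $\delta_\Sigma=\tilde\tau^2$.

In the distributed problem there is one group for each node $k$ and each class $c$ observed there. It has index set $\mathcal I_{k,c}$, size $n_{k,c}$, covariance $\bS_{k,c}$, corresponding loss $\ell_{k,c}$, and a clouded SMR $(\tilde\bx_{k,c},\tilde\tau_{k,c})$ constructed at a node-specific parameter $\bt_{0,k}$. Given $C>0$ and weights $\alpha_{k,c}\ge0$ that sum to one, the two objectives to be compared are
\begin{align*}
    \mathcal L(\bt)&=\frac12\|\bw\|^2+C\sum_{k,c}\frac{\alpha_{k,c}}{n_{k,c}}\sum_{i\in\mathcal I_{k,c}}\ell_{k,c}(\bx_i,1;\bt),\\
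    \tilde{\mathcal L}(\bt)&=\frac12\|\bw\|^2+C\sum_{k,c}\alpha_{k,c}\,\ell_{k,c}(\tilde\bx_{k,c},\tilde\tau_{k,c};\bt).
\end{align*}
Write $\Delta_{k,c}=\max_{i,j\in\mathcal I_{k,c}}\|\bx_i-\bx_j\|$ and $\Delta=\max_{k,c}\Delta_{k,c}$.

\subsection{Theoretical Analysis}\label{sec:theory}

We begin by showing that a cloud is determined by its gradient.

\begin{lemma}[Recovery of a cloud from its gradient]\label{lem:recover}
Fix $\bt$ with $s>0$, and define two linear functions of $\bg=(\bg_w,g_b)\in\mathbb R^p\times\mathbb R$ by
\[
    P(\bg)=-cg_b,\qquad Q(\bg)=\frac{\bt^\top\bg-cg_b}{s}.
\]
If $\bg=G_{\bt}(\bx,\tau)$, then $P(\bg)=\Phi(a)$ and $Q(\bg)=\tau h(a)$. Hence $(\bx,\tau)=R_{\bt}(\bg)$, where $R_{\bt}$ is defined on the open convex set $\Omega_{\bt}=\{0<P<1,\ Q>0\}$ by computing in turn
\begin{align}\label{eq:R}
    a=\Phi^{-1}(P(\bg)),\qquad
    \tau=\frac{Q(\bg)}{h(a)},\qquad
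    \bx=\frac{\bg_w-\tau\phi(a)\bv}{g_b}.
\end{align}
\end{lemma}

\begin{proof}
The formulas for $P(\bg)$ and $\bx$ are read off from \eqref{eq:G}. Since $\bw^\top\bv=s$, equation \eqref{eq:G} also gives
\begin{align}\label{eq:proj}
    sQ(\bg)=\{1-c(\bw^\top\bx+b)\}\,\Phi(a)+\tau s\,\phi(a).
\end{align}
By \eqref{eq:sva}, the right-hand side is $\tau s\,h(a)$.
\end{proof}

\begin{theorem}[Gradient discrepancy; \citealp{casey2026}]\label{thm:main}
For $r>0$, let $\mathcal U_{k,r}=\{\bt:\|\bt-\bt_{0,k}\|\le r\}$, and let $\mathcal U_r=\bigcap_k\mathcal U_{k,r}$ be nonempty. Suppose that, for every group $(k,c)$, every $i\in\mathcal I_{k,c}$, and every $(\bw,b)\in\mathcal U_{k,r}$,
\begin{align}\label{eq:assume}
    \|\bw\|\le M_w,\quad |b|\le M_b,\quad \|\bx_i\|\le M_x,\quad
    \|\bS_{k,c}\|\le M_\Sigma,\quad \sqrt{\bw^\top\bS_{k,c}\bw}\ge\epsilon_s>0.
\end{align}
Then there is a constant $\kappa$, depending only on $C$ and the five constants in \eqref{eq:assume}, such that
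\[
    \sup_{\bt\in\mathcal U_r}\bigl\|\nabla\mathcal L(\bt)-\nabla\tilde{\mathcal L}(\bt)\bigr\|\le\kappa\Delta.
\]
\end{theorem}

\begin{proof}
Fix a group and a parameter $\bt\in\mathcal U_{k,r}$, and drop the group indices. Let $\bg_i=G_{\bt_0}(\bx_i,1)$, let $\bar\bg$ be the mean of these vectors, and let $S$ be their convex hull. By Lemma~\ref{lem:recover} and \eqref{eq:match}, the observations are the clouds $R_{\bt_0}(\bg_i)$ and the representative is $R_{\bt_0}(\bar\bg)$. The gradient discrepancy of the group at $\bt$ is therefore
\begin{align}\label{eq:gap}
    \be(\bt)=\frac1n\sum_{i=1}^nF_{\bt}(\bg_i)-F_{\bt}(\bar\bg),
    \qquad\text{where } F_{\bt}=G_{\bt}\circ R_{\bt_0}.
\end{align}

We check that $G_{\bt_0}(\cdot,1)$ has bounded derivative on the ball $\|\bx\|\le M_x$, and that $F_{\bt}$ has bounded derivative on $S$. Here all bounds depend only on the constants in \eqref{eq:assume}, which already bound $\bw$, $b$, $1/s$, and $\bv$ at both $\bt_0$ and $\bt$. With these coefficients, each map is built from a fixed number of sums, products, inner products, quotients, and evaluations of $\phi$, $\Phi$, and $\Phi^{-1}$. By the product and chain rules, its value and derivative are bounded wherever its input is bounded, its denominators stay away from $0$, and the argument of $\Phi^{-1}$ stays away from $0$ and $1$.

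The map $G_{\bt_0}(\cdot,1)$ has no variable denominator and does not involve $\Phi^{-1}$. This proves the first assertion and shows that $S$ is bounded. For the second, take $P$ and $Q$ at $\bt_0$ and put $A=(1+M_wM_x+M_b)/\epsilon_s$. Every observation has $|a|\le A$, so Lemma~\ref{lem:recover} gives
\begin{align}\label{eq:linear}
    \Phi(-A)\le P(\bg)\le\Phi(A),\qquad Q(\bg)\ge h(-A)
\end{align}
for $\bg=\bg_1,\ldots,\bg_n$. These inequalities are linear in $\bg$, so they hold on all of $S$. They control the argument of $\Phi^{-1}$, and they show that the value $a$ computed in \eqref{eq:R} lies in $[-A,A]$. The variable denominators of $F_{\bt}$ are $h(a)$ and $g_b$ in \eqref{eq:R} and $\tau$ in \eqref{eq:sva}, and on $S$ they satisfy
\[
    h(a)\ge h(-A),\qquad |g_b|\ge\Phi(-A),\qquad \tau\ge h(-A)/h(A).
\]
This proves the second assertion.

Let $B$ bound both derivatives. The mean value inequality, applied first on $S$ and then on the ball, gives
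\[
    \|\be(\bt)\|\le B\max_i\|\bg_i-\bar\bg\|\le B\max_{i,j}\|\bg_i-\bg_j\|\le B^2\Delta_{k,c}.
\]
Since $\nabla\mathcal L-\nabla\tilde{\mathcal L}=C\sum_{k,c}\alpha_{k,c}\be_{k,c}$, the theorem holds with $\kappa=CB^2$.
\end{proof}

\begin{remark}[Comparison with the original statement]
In addition to \eqref{eq:assume}, Theorem~1 of \citet{casey2026} lists four conditions: positive definiteness of $\bS_{k,c}$, the scale estimate $|\tilde\tau_{k,c}-1|\le C_\Sigma\Delta_{k,c}$ supplied by their Lemma~1, a lower bound on the standard deviations of the representative margins, and a common compact range for the standardized margins. None of these is assumed above, so Theorem~\ref{thm:main} contains their result. The diameter $\Delta$ need not be small, and $\kappa$ does not depend on the dimension, the group sizes, or the number of nodes.
\end{remark}

\subsection{Second-Order Refinement}\label{sec:refine}

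The proof of Theorem~\ref{thm:main} is complete. It used only that $\bar\bg$ lies in the convex hull of the $\bg_i$. Using that $\bar\bg$ is their mean gives more, once we know that $F_{\bt_0}$ is the identity.

\begin{proposition}[Bijectivity of the gradient map]\label{prop:bij}
If $s>0$, then $G_{\bt}(R_{\bt}(\bg))=\bg$ for every $\bg\in\Omega_{\bt}$. In particular, every group has exactly one clouded SMR at $\bt$.
\end{proposition}

\begin{proof}
Define $a$, $\tau$, and $\bx$ by \eqref{eq:R}. Then $\bg$ equals the right-hand side of \eqref{eq:G} with this value of $a$, so \eqref{eq:proj} holds. Comparing \eqref{eq:proj} with $Q(\bg)=\tau h(a)$ gives $1-c(\bw^\top\bx+b)=\tau sa$. Thus $a$ agrees with \eqref{eq:sva}, and $\bg=G_{\bt}(\bx,\tau)$. Together with Lemma~\ref{lem:recover}, this makes $G_{\bt}$ a bijection onto $\Omega_{\bt}$. That set is convex, so it contains the mean gradient of any group.
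\end{proof}

\begin{corollary}[Second-order gradient discrepancy]\label{cor:second}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $\kappa_2$, depending on the same quantities as $\kappa$, such that for all $\bt\in\mathcal U_r$,
\[
    \bigl\|\nabla\mathcal L(\bt)-\nabla\tilde{\mathcal L}(\bt)\bigr\|
    \le\kappa_2\sum_{k,c}\alpha_{k,c}\,\Delta_{k,c}^2\,\|\bt-\bt_{0,k}\|.
\]
\end{corollary}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, and regard $F_{\bt}(\bg)$ as a function of $(\bt,\bg)\in\mathcal U_{k,r}\times S$. The only new operations are multiplication by $\bS$, the square root of $\bw^\top\bS\bw\ge\epsilon_s^2$, and division by $s\ge\epsilon_s$. The same chain-rule argument therefore bounds the derivatives of any fixed order, and we may enlarge $B$ so that $\|D_{\bt}D_{\bg}^2F\|\le B$.

By Proposition~\ref{prop:bij}, $F_{\bt_0}$ is the identity on an open set containing $S$. Hence $D_{\bg}^2F_{\bt_0}=0$, and so $\|D_{\bg}^2F_{\bt}\|\le B\|\bt-\bt_0\|$ on $S$. Expand each $F_{\bt}(\bg_i)$ in \eqref{eq:gap} about $\bar\bg$. The linear terms average to zero, leaving
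\[
    \|\be(\bt)\|\le\tfrac12B\|\bt-\bt_0\|\max_i\|\bg_i-\bar\bg\|^2
    \le\tfrac12B^3\Delta_{k,c}^2\|\bt-\bt_0\|.
\]
Summing over the groups gives the result with $\kappa_2=CB^3/2$.
\end{proof}

\begin{remark}[Sharpness]
Take one group in $\mathbb R^2$ with $c=1$, $\bS=I$, and the two observations $(0,\pm\Delta/2)$, where $0<\Delta\le1$. At $\bw_0=(1,0)$ and $b_0=1$, its representative is the cloud $(\mathbf 0,1)$. Move to $\bw=(1,t)$ and $b=1$, and put $s=\sqrt{1+t^2}$ and $u=t\Delta/(2s)$. By \eqref{eq:G}, the second coordinate of $\be(\bt)$ is
\[
    \frac{\Delta}{4}\{\Phi(u)-\Phi(-u)\}+\frac ts\{\phi(u)-\phi(0)\}
    =\frac{\phi(0)}{4}\,t\Delta^2\,\{1+O(t^2)\}
\]
as $t\to0$, uniformly in $\Delta$. Neither exponent in Corollary~\ref{cor:second} can therefore be increased.
\end{remark}

Finally, we apply both bounds to the iterative procedure. Their proofs are unchanged if $\mathcal U_{k,r}$ is replaced by any convex set containing $\bt_{0,k}$. The first conclusion below is the bound in Corollary~1 of \citet{casey2026}, obtained by the same standard recursion. The second has no error floor.

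\begin{corollary}[Convergence with periodic reconstruction]
In round $t$, construct all representatives at $\bt^{(t)}$, and take $J\ge1$ gradient steps of size $\gamma$ on $\tilde{\mathcal L}$ from $\bt^{(t)}$ to obtain $\bt^{(t+1)}$. Suppose that a convex set contains all inner and outer iterates and the minimizer $\bt^*$ of $\mathcal L$, and that on this set \eqref{eq:assume} holds and $\mu I\preceq\nabla^2\mathcal L\preceq LI$ with $\mu>0$. Let $0<\gamma\le1/L$ and $\rho=1-\gamma\mu$. Then
\[
    \|\bt^{(T)}-\bt^*\|\le\rho^{JT}\|\bt^{(0)}-\bt^*\|+\frac{\kappa\Delta}{\mu}\bigl(1-\rho^{JT}\bigr).
\]
If moreover $q=2\kappa_2\Delta^2/\mu<1$, then
\[
    \|\bt^{(T)}-\bt^*\|\le\bigl\{q+(1-q)\rho^J\bigr\}^T\|\bt^{(0)}-\bt^*\|.
\]
\end{corollary}

\begin{proof}
Within a round, let $d_j$ be the distance to $\bt^*$ after $j$ steps, and let $\varepsilon_j$ be the norm of the gradient discrepancy at that iterate. Since $\|I-\gamma\nabla^2\mathcal L\|\le\rho$, we have $d_{j+1}\le\rho d_j+\gamma\varepsilon_j$. Theorem~\ref{thm:main} gives $\varepsilon_j\le\kappa\Delta$, and summing the geometric series over all $JT$ steps proves the first bound.

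Corollary~\ref{cor:second} gives $\varepsilon_j\le\kappa_2\Delta^2(d_j+d_0)$. Thus $d_{j+1}\le\rho d_j+(1-\rho)qd_0$ whenever $d_j\le d_0$. By induction, $d_j\le\{q+(1-q)\rho^j\}d_0\le d_0$. Taking $j=J$ in each round proves the second bound.
\end{proof}

\section{Conclusion and Future Work}

\subsection{Conclusion}

In gradient coordinates, a clouded SMR is an ordinary average, and its error at a new parameter is given by \eqref{eq:gap}. The linear inequalities \eqref{eq:linear} carry nondegeneracy from the observations to their convex hull. The theorem of \citet{casey2026} then follows from the mean value inequality, and its sharp form follows from Taylor's formula.

\subsection{Future Work}

The argument needs only a family of representatives whose gradient map is smoothly invertible with convex image. It would be useful to know which other losses and richer families of clouds have this property. In addition, our constants, like those in the original proof, involve reciprocals of Gaussian tails at $A$ and grow rapidly as $\epsilon_s\to0$. We have not determined the best dependence on $\epsilon_s$.

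\end{document}
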